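\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\def\E{\mathbb E}
\def\R{\mathbb R}
\def\tr{\mathrm{tr}}
\def\HS{_{\mathrm{HS}}}
\def\op{_{\mathrm{op}}}
\def\Op{\mathrm{Op}}
\def\sgn{\mathrm{sgn}}
\def\eps{\varepsilon}
\def\dl{d_\lambda}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{When Is the Distance Profile Embedding an Isometry?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distance profile embedding (DPE) sends a point $x$ of a metric space to the function $d(\cdot,x)$ in $L_2(\lambda)$, where $\lambda$ is a finite reference measure. It was introduced for independence testing as a substitute for isometric embedding. We ask when it is itself an isometry. The answer is governed by the total mass $\Lambda$ of $\lambda$, which acts as a dimension. If the DPE is an isometry, the space embeds with distortion $1+\eps$ in a Euclidean space of dimension $O(\Lambda/\eps^2)$. Conversely, every compact connected homogeneous Riemannian manifold has a bi-Lipschitz equivalent invariant metric whose DPE is exactly isometric. Among closed $m$-manifolds with atomless reference measures, the infimum of the possible masses is $2m+O(1)$. We deduce that a bounded metric space has the same optimal distortion into spaces with isometric DPE as into finite-dimensional Euclidean spaces. Exactness matters: some compact spaces of strong negative type have a DPE of distortion arbitrarily close to one and no bi-Lipschitz embedding in any Euclidean space. For subsets of Hilbert space, we also bound the error of the Monte Carlo DPE uniformly over all pairs of objects and all scales, with no dependence on dimension.
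\end{abstract}

\section{Introduction}

Kernel tests of independence and conditional independence are most easily built on a Hilbert space \citep{gretton,zhang}. Many random objects, including directions under the geodesic distance and covariance matrices under the affine-invariant metric, live in spaces with no isometric Hilbert embedding. \citet{tan} remove this difficulty with the distance profile embedding (DPE), $x\mapsto d(\cdot,x)\in L_2(\lambda)$, which builds on the distance profiles of \citet{dubey}. When the reference measure $\lambda$ has full support, the DPE is injective and preserves independence and conditional independence. \citet{liu} have since used it to test the significance of predictors.

A Gaussian kernel test based on the DPE sees the data only through the new metric
\begin{equation}\label{eq:dl}
\dl(x,y)=\Bigl[\int\{d(u,x)-d(u,y)\}^2\,d\lambda(u)\Bigr]^{1/2}.
\end{equation}
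The original metric $d$ was presumably chosen because it expresses which objects are similar, so it matters how much of it survives in $\dl$. \citet{tan} give up isometry in exchange for generality. This leaves open whether isometry has to be given up.

\begin{center}
\emph{(Q1) Which geometries can the DPE reproduce exactly?}
\end{center}

The identity $\dl=d$ is a nonlinear integral equation with one constraint for each pair of points. It is not evident that it has a solution on any connected space, and we will see that no geodesic metric solves it. We have not found it studied before.

The closest earlier work concerns the weaker requirement $\dl\ge c\,d$. \citet{mw05} asserted that a compact space with this property has a bi-Lipschitz embedding in some $\R^k$. They later returned to the subject and gave other sufficient conditions for such an embedding \citep{mw25a,mw25b}. One is the same lower bound with $d(u,\cdot)$ in \eqref{eq:dl} replaced by the iterated kernel $(d*d)(u,\cdot)=\int d(u,v)d(v,\cdot)\,d\lambda(v)$. Related spectral embeddings, built from the kernels $d$ and $d^2$, are studied by \citet{maria}, \citet{lim} and \citet{kroshnin}. In practice an approximate isometry would serve as well as an exact one, which raises a second question.

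\begin{center}
\emph{(Q2) Does a nearly isometric DPE constrain the space as an isometric one does?}
\end{center}

\begin{table}[ht]
\centering
\caption{Consequences of conditions on the DPE. Here $\Lambda$ is the mass of the reference measure, and \emph{Hilbertian} means isometric to a subset of a Hilbert space.}
\label{tab}
\small
\begin{tabular}{p{4.9cm}p{6.1cm}p{3.9cm}}
\toprule
\textbf{Condition} & \textbf{Consequence} & \textbf{Source}\\
\midrule
Full support & DPE is injective & \citet{tan}\\
Compact, lower bound for $d*d$ & Bi-Lipschitz embedding in some $\R^k$ & \citet[Thm.~7.2]{mw25b}\\
$\dl=d$ & Distortion $1+\eps$ in dimension $O(\Lambda/\eps^2)$ & Theorem \ref{thm:dim}\\
$\dl\ge d$, Hilbertian & Distortion $2\sqrt\Lambda$ in dimension $O(\Lambda)$ & Theorem \ref{thm:dim}\\
$|\dl/d-1|\le\eps$, compact, $\Lambda=2$ & May have no bi-Lipschitz embedding in any $\R^k$ & Theorem \ref{thm:unstable}\\
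\bottomrule
\end{tabular}
\end{table}

We answer (Q1) up to passing to subsets and arbitrarily small distortion, and we answer (Q2) in the negative. Table \ref{tab} compares the structural results with earlier ones. Our contributions are the following.

\begin{itemize}
\item \textbf{Mass Bounds Dimension.} A space with isometric DPE is, up to distortion $1+\eps$, a subset of a Euclidean space of dimension $O(\Lambda/\eps^2)$ (Theorem \ref{thm:dim}). Neither compactness nor smoothness is assumed. A closed $m$-manifold with an atomless reference measure needs $\Lambda\ge2m$, and spheres attain this bound up to an additive constant (Theorems \ref{thm:sharp} and \ref{thm:sphere}).

\item \textbf{Exact Solutions.} A connected homogeneous space of a compact group has an invariant solution of $\dl=d$ if and only if the action factors through a Lie group (Theorem \ref{thm:homog}). Solutions therefore exist on spheres, tori, rotation groups, projective spaces, and connected Stiefel and Grassmann manifolds.

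\item \textbf{A Characterization.} Up to arbitrarily small distortion, the bounded subsets of spaces with isometric DPE are exactly the bounded subsets of finite-dimensional Euclidean spaces (Corollary \ref{cor:char}).

\item \textbf{Instability.} Distortion $1+\eps$ does not imply a Euclidean bi-Lipschitz embedding, even for a compact space of strong negative type (Theorem \ref{thm:unstable}). Thus the implication in \citet{mw05} needs an additional hypothesis. Theorem \ref{thm:dim} shows that being Hilbertian is enough.

\item \textbf{Sampled Reference Points.} On a Hilbertian space, $n$ sampled reference points reproduce $\dl^2(x,y)$ within $O_P(\Lambda n^{-1/2})\,d^2(x,y)$, simultaneously for all $x$ and $y$ (Theorem \ref{thm:mc}).
\end{itemize}

Section \ref{sec:pre} fixes notation. Section \ref{sec:geo} derives necessary conditions for isometry, and Section \ref{sec:con} constructs solutions. Section \ref{sec:approx} treats approximate isometry, Section \ref{sec:mc} treats sampled reference measures, and Section \ref{sec:end} concludes. The proofs are in the Supplementary Material that follows.

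\section{Preliminaries}\label{sec:pre}

We work under the conditions of \citet{tan}.

\begin{assumption}\label{as}
$(\Omega,d)$ is a complete separable metric space with at least two points. The Borel measure $\lambda$ has full support and finite mass $\Lambda=\lambda(\Omega)$, and $d(\cdot,x)\in L_2(\lambda)$ for every $x$.
\end{assumption}

\textbf{Profile isometry.} Write $\Phi(x)=d(\cdot,x)$, so that $\dl(x,y)=\|\Phi(x)-\Phi(y)\|_\lambda$.

\begin{definition}
A triple $(\Omega,d,\lambda)$ satisfying Assumption \ref{as} is \emph{profile isometric} if $\dl=d$.
\end{definition}

On such a space, the tests of \citet{tan} with Gaussian kernels use exactly the kernel $\exp(-\gamma d^2)$. Rescaling $d$ does not affect the definition, so $\Lambda$ is a dimensionless number. If $\dl=c\,d$ for a probability measure $\lambda$, then $(\Omega,d,c^{-2}\lambda)$ is profile isometric. In the same way, a bi-Lipschitz DPE can always be normalized so that $\dl\ge d$.

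\textbf{Secants.} For $x\ne y$, put
\[
f_{xy}(u)=\frac{d(u,x)-d(u,y)}{d(x,y)} .
\]
The triangle inequality gives $|f_{xy}|\le1$. Since $\|f_{xy}\|_\lambda=\dl(x,y)/d(x,y)$, we have $\dl\le\sqrt\Lambda\,d$.

\textbf{Metric notions.} A map $\varphi:(\Omega,d)\to(\Omega',d')$ has \emph{distortion} at most $D$ if $s\,d(x,y)\le d'(\varphi(x),\varphi(y))\le Ds\,d(x,y)$ for some $s>0$ and all $x,y$. A space is \emph{doubling} if every ball can be covered by a bounded number of balls of half its radius. A space with a bi-Lipschitz embedding in some $\R^k$ is doubling. A compact space has \emph{strong negative type} if $\iint d\,d\nu\,d\nu<0$ for every nonzero finite signed measure $\nu$ of total mass zero. Compact Hilbertian spaces have this property \citep{lyons}.

\section{Geometry of Profile-Isometric Spaces}\label{sec:geo}

\subsection{An Example and an Obstruction}

An equilateral set with mass $1/2$ at each of its finitely many points is profile isometric. The next proposition gives a connected example, and shows why the familiar metrics cannot be examples.

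\begin{proposition}\label{prop:first}
(i) Let $t(x,y)$ be arc length on a circle of length one. With $d=t(1-t)$ and $\lambda$ equal to three times Lebesgue measure, the circle is profile isometric.

(ii) In a profile-isometric space, no $k+2$ distinct points embed isometrically in $\R^k$. In particular, the space contains no geodesic segment.
\end{proposition}

The metric in (i) is the effective resistance on a loop of wire. It belongs to the family of Hilbertian metrics on the circle described by \citet{vns}.

\subsection{Mass and Dimension}

By Proposition \ref{prop:first}(ii), an infinite profile-isometric space spans infinitely many dimensions. Nevertheless, a number of dimensions proportional to $\Lambda$ reproduces all of its distances to any fixed relative accuracy. The reason is the following inequality.

\begin{lemma}\label{lem:secant}
Let $(\Omega,d)$ be separable and Hilbertian, let $u_1,\dots,u_n\in\Omega$, and let $\xi_1,\dots,\xi_n$ be independent with mean zero and variance one. Then
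\[
\E\sup_{x\ne y}\Bigl|\sum_{i=1}^n\xi_if_{xy}(u_i)\Bigr|^2\le8\pi n .
\]
\end{lemma}

Its proof writes the norm as an average of one-dimensional projections, a device familiar from energy statistics \citep{baringhaus}. Combining the lemma with the random projection theorem of \citet{gordon} gives our first main result.

\begin{theorem}\label{thm:dim}
Suppose that Assumption \ref{as} holds, that $(\Omega,d)$ is Hilbertian, and that $\dl\ge d$. For every $\eps\in(0,1]$, the space $(\Omega,\dl)$ embeds with distortion at most $1+\eps$ in $\R^k$, where $k=\lceil230\Lambda/\eps^2\rceil$. In particular, every profile-isometric space $(\Omega,d)$ has such an embedding.
\end{theorem}

The last sentence follows because an isometric DPE makes $d$ Hilbertian. The theorem also applies to the space of distributions on a compact interval under the Wasserstein-2 metric, which appears in the mortality study of \citet{tan}. Through quantile functions, this space is a convex subset of $L_2[0,1]$ containing Euclidean balls of every dimension. Hence no finite reference measure makes its DPE bi-Lipschitz.

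A local argument gives explicit constants.

\begin{theorem}\label{thm:sharp}
Let $(\Omega,d,\lambda)$ be profile isometric, with $\lambda$ atomless.
\begin{enumerate}
\item[(i)] The Hausdorff dimension of $\Omega$ is at most $\Lambda$.
\item[(ii)] If $\Omega$ is a compact topological $m$-manifold without boundary, then $\Lambda\ge2m$.
\end{enumerate}
\end{theorem}

\section{Construction of Profile-Isometric Metrics}\label{sec:con}

\subsection{A Fixed-Point Criterion}\label{sec:fix}

Let a compact Lie group $G$ act smoothly and transitively on a connected manifold $M$. Give $M$ the Riemannian metric induced by a bi-invariant metric on $G$. Let $\sigma$ be the normalized volume, $\Delta\ge0$ the Laplacian, and $Q$ the projection of $L_2(\sigma)$ onto the functions of mean zero. An operator is \emph{invariant} if it commutes with $G$. We write $\Op(k)$ for the operator with kernel $k$, and $B(x,y)$ for the kernel of an operator $B$. For an invariant kernel, the norm $\|k\|_q=\|k(x,\cdot)\|_{L_q(\sigma)}$ does not depend on $x$.

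We look for a solution of the form
\begin{equation}\label{eq:ansatz}
d=\sqrt{1-\psi},\qquad \psi(x,y)=B(x,y)/\tau,\qquad \tau=\tr B,
\end{equation}
where $B$ is invariant, positive and of trace class. Where $\psi$ is small, $d$ is close to $1-\psi/2$, and with $\lambda=2\tau\sigma$ the equation $\dl=d$ is approximately $B^2=B$. So a projection is an approximate solution if most of the $L_2$ mass of its kernel lies where $\psi$ is small. The next result corrects it to an exact solution.

Let $\Pi$ be the projection onto a finite nonempty sum of nonconstant eigenspaces of $\Delta$, and put
\[
N=\tr\,\Pi,\qquad \psi_0(x,y)=\Pi(x,y)/N,\qquad \eta=N\|\psi_0\|_4^4,\qquad \theta=\|Q\,\Op(N\psi_0^2)\|\op .
\]

\begin{proposition}\label{prop:fix}
There is an absolute constant $C$, and for each $\theta_0<1$ there is $\eta_0>0$ depending only on $\theta_0$, with the following property. If $\theta\le\theta_0$ and $\eta\le\eta_0$, there is an invariant trace-class operator $B\ge\Pi/4$ such that
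\[
N/2\le\tau\le(1+C\eta)N,\qquad \tr\{\Delta(I-\Pi)B\}\le C\sqrt\eta\;\tr(\Delta\Pi),
\]
and such that \eqref{eq:ansatz} is a Lipschitz pseudometric satisfying $\dl=d$ with $\lambda=2\tau\sigma$.
\end{proposition}

\subsection{Homogeneous Spaces}

In dimension at least two, the spectral cluster estimates of \citet{sogge88,sogge93} supply a suitable $\Pi$. This proves the harder direction of the following classification.

\begin{theorem}\label{thm:homog}
Let a compact group $G$ act continuously and transitively on a connected compact metrizable space $\Omega$ with at least two points, and let $\sigma$ be the invariant probability measure. The following are equivalent.
\begin{enumerate}
\item[(i)] There are an invariant metric $d$ inducing the topology and a number $\Lambda$ such that $(\Omega,d,\Lambda\sigma)$ is profile isometric.
\item[(ii)] The action factors through a Lie quotient of $G$, so that $\Omega$ is a homogeneous manifold.
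\end{enumerate}
When these conditions hold, $d$ can be chosen bi-Lipschitz equivalent to the Riemannian distance.
\end{theorem}

\subsection{Spheres and a General Characterization}

On a sphere of high dimension we can take $\Pi$ to be the projection onto the linear functions. The resulting solution shows that the factor $2$ in Theorem \ref{thm:sharp}(ii), and the linear dependence on $\Lambda$ in Theorem \ref{thm:dim}, cannot be improved.

\begin{theorem}\label{thm:sphere}
For every $m\ge1$ there is a rotation-invariant metric $d_m$ on $\mathbb S^m$, bi-Lipschitz equivalent to the geodesic distance, such that $(\mathbb S^m,d_m,\Lambda_m\sigma)$ is profile isometric with
\[
2m\le\Lambda_m\le2m+C .
\]
Here $C$ is an absolute constant. As $m\to\infty$, the identity map from the chordal metric to $d_m$ has distortion $1+O(m^{-1/2})$.
\end{theorem}

Together with Theorem \ref{thm:dim}, this gives our answer to (Q1).

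\begin{corollary}\label{cor:char}
For a bounded metric space, the infimum of the distortions of its embeddings in profile-isometric spaces equals the infimum of the distortions of its embeddings in the spaces $\R^k$, $k\ge1$. The first infimum is unchanged if the targets are required to be compact.
\end{corollary}

\section{Approximately Isometric Embeddings}\label{sec:approx}

If $\dl$ is within a factor $1+\eps$ of $d$, then $d$ is nearly Hilbertian, and one might expect Theorem \ref{thm:dim} to persist. It does not. A small relative change in long distances can encode a great deal about points that are close together.

\begin{theorem}\label{thm:unstable}
(i) For every $\eps\in(0,1)$ there is a compact metric space of strong negative type, with an atomless reference measure of full support and mass $2$, such that
\[
(1-\eps)\,d\le\dl\le(1+\eps)\,d,
\]
but the space is not doubling. It therefore has no bi-Lipschitz embedding in any $\R^k$, or in any profile-isometric space.

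(ii) If Assumption \ref{as} holds, $\dl\ge d$ and $\Lambda<2$, then $(\Omega,d)$ is doubling, with a constant that depends only on $\Lambda$.
\end{theorem}

Rescaling the measure in (i) gives a non-doubling space with $\dl\ge d$ for every $\Lambda>2$. So the threshold in (ii) is sharp. The example is assembled from Hadamard patterns at a sequence of scales. \citet{lim} use Paley graphs in a similar spirit, for a different purpose.

\section{Implementation with a Sampled Reference Measure}\label{sec:mc}

In practice $\lambda$ is often replaced by $\lambda_n=(\Lambda/n)\sum_{i=1}^n\delta_{U_i}$, where the $U_i$ are independent with law $\lambda/\Lambda$. This covers both the Monte Carlo and the empirical reference measures of \citet{tan}. An absolute error bound for $d_{\lambda_n}$ says nothing about nearby objects, and so cannot give injectivity. Lemma \ref{lem:secant} gives a bound at every scale.

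\begin{theorem}\label{thm:mc}
Suppose that Assumption \ref{as} holds and that $(\Omega,d)$ is Hilbertian. For every $t>0$, with probability at least $1-e^{-2t^2}$,
\[
\bigl|d_{\lambda_n}^2(x,y)-\dl^2(x,y)\bigr|\le\frac{(41+t)\Lambda}{\sqrt n}\,d^2(x,y)\qquad\text{for all }x,y\in\Omega .
\]
If also $\dl\ge d$ and $n>(41+t)^2\Lambda^2$, then on this event $x\mapsto(d(U_i,x))_{i\le n}$ is a bi-Lipschitz embedding of $\Omega$ in $\R^n$.
\end{theorem}

In the second case, fix the sampled points. Every random object in $\Omega$ then generates the same $\sigma$-field as its vector of $n$ distances. The sampled embedding thus preserves independence and conditional independence exactly, for all distributions at once.

\section{Conclusion}\label{sec:end}

The DPE can be an exact isometry. Up to arbitrarily small distortion, the bounded geometries that occur inside such spaces are the finite-dimensional Euclidean ones, and the mass of the reference measure bounds the dimension. A nearly isometric DPE gives no such bound.

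We have classified connected homogeneous spaces, and bounded subsets of general spaces. We have not classified the general spaces themselves. In particular, we do not know whether every closed manifold carries a profile-isometric metric. We also do not know whether the spaces in Theorem \ref{thm:unstable}(ii) always have a Euclidean bi-Lipschitz embedding.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Proofs for Section \ref{sec:geo}}

\begin{proof}[Proof of Proposition \ref{prop:first}]
(i) The function $u\mapsto d(u,x)$ is smooth away from $x$, with second derivative $-2$. Hence $d(u,x)-d(u,y)$ is affine on each of the two arcs joining $x$ to $y$, and on each it runs from $-d(x,y)$ to $d(x,y)$. Its mean square is $d^2(x,y)/3$. Thus $d=\dl$, which also proves the triangle inequality for $d$.

(ii) If distinct points $x_1,\dots,x_{k+2}$ embed isometrically in $\R^k$, their images under $\Phi$ are affinely dependent. So $\sum a_i\Phi(x_i)=0$ for some $a\ne0$ with $\sum a_i=0$. By continuity and full support, $\sum a_id(u,x_i)=0$ for every $u$. Then $\sum_{i,j}a_ia_jd(x_i,x_j)=0$, which contradicts the strong negative type of a finite Hilbertian space.
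\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:secant}]
Regard $\Omega$ as a subset of a Hilbert space, and let $g$ be an isonormal Gaussian process on that space, independent of the $\xi_i$. Then $\|z\|=\sqrt{\pi/2}\,\E_g|g(z)|$, and
\[
|g(x)-g(u)|-|g(y)-g(u)|=\int_{g(y)}^{g(x)}\sgn\{r-g(u)\}\,dr .
\]
Put $Z=\sup_r|\sum_i\xi_i\,\sgn\{r-g(u_i)\}|$, which does not depend on $x$ or $y$. By the Cauchy--Schwarz inequality,
\[
\Bigl|\sum_i\xi_if_{xy}(u_i)\Bigr|\le\sqrt{\frac\pi2}\;\frac{\E_g\{|g(x-y)|\,Z\}}{\|x-y\|}\le\sqrt{\frac\pi2}\,(\E_gZ^2)^{1/2}.
\]
Given $g$, order the indices by the value of $g(u_i)$. The sum defining $Z$ is a partial sum of the $\xi_i$ from the left minus a partial sum from the right. Doob's $L_2$ inequality, applied to each, gives $\E_\xi Z^2\le16n$. Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
Fix a finite set $F\subset\Omega$, and let $W$ be an isonormal process on $L_2(\lambda)$. Draw $U_i$ independently from $\lambda/\Lambda$, and let the $\xi_i$ be independent standard normal variables. Given the $U_i$, the vector with entries $\sqrt{\Lambda/n}\sum_{i\le n}\xi_if_{xy}(U_i)$, for distinct $x,y\in F$, is Gaussian. Its covariance converges almost surely to that of $(W(f_{xy}))$. Lemma \ref{lem:secant} therefore gives
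\begin{equation}\label{eq:width}
\E\max_{x\ne y\in F}|W(f_{xy})|\le w:=\sqrt{8\pi\Lambda}.
\end{equation}
Since $\|f_{xy}\|_\lambda\ge1$, the same bound holds for the set $S$ of unit vectors $f_{xy}/\|f_{xy}\|_\lambda$.

We use the following form of the theorem of \citet{gordon}. If $S$ is a finite set of unit vectors in a Euclidean space with $\E\max_{s\in S}W(s)\le w$, and $\Gamma$ is a standard Gaussian matrix with $k$ rows, then
\[
a_k-w\le\E\min_{s\in S}\|\Gamma s\|\le\E\max_{s\in S}\|\Gamma s\|\le a_k+w,
\]
where $a_k\ge\sqrt{k-1}$ is the mean length of a standard Gaussian vector in $\R^k$.

We have $\Lambda\ge1$, so our choice of $k$ gives $a_k\ge3w/\eps$. The variable $(a_k-w)\max\|\Gamma s\|-(a_k+w)\min\|\Gamma s\|$ has nonpositive mean, and the minimum is almost surely positive. So some realization of $\Gamma$ embeds $(F,\dl)$ with distortion at most $(a_k+w)/(a_k-w)\le1+\eps$.

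Normalize these embeddings to vanish at a fixed base point and to multiply distances by factors in $[1,1+\eps]$. Let $F$ increase to a countable dense set, pass to a diagonal subsequence, and extend the limit by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Identify $x$ with $\Phi(x)\in L_2(\lambda)$. Then $f_{xy}=(x-y)/\|x-y\|$ is a unit vector, and expanding $\|u-x\|^2-\|u-y\|^2$ gives
\begin{equation}\label{eq:self}
f_{xy}(u)=\frac{\langle f_{xy},\,x+y-2u\rangle}{\|u-x\|+\|u-y\|}.
\end{equation}
Fix $z\in\Omega$. Define an operator on $L_2(\lambda)$ by $(Tv)(u)=\langle v,z-u\rangle/\|z-u\|$ for $u\ne z$. Since $\lambda\{z\}=0$, we have $\|T\|\HS^2=\Lambda$. Hence $V=\ker(I-T)$ has dimension at most $\Lambda$.

Let $x_j\ne y_j$ both tend to $z$. Along a subsequence, $f_{x_jy_j}$ converges weakly to some $v$. By \eqref{eq:self} it converges to $Tv$ at every $u\neq z$. By bounded convergence it converges to $Tv$ in norm. So $v=Tv$ and $\|v\|=1$. We have shown:
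\begin{quote}
$(*)$ Every sequence of secants whose endpoints tend to $z$ has a subsequence that converges in norm to a unit vector of $V$.
\end{quote}
Consequently the orthogonal projection $P$ onto $V$ satisfies $\|P(x-y)\|\ge\|x-y\|/2$ on a neighborhood of $z$ in $\Omega$. Countably many such neighborhoods cover $\Omega$, which proves (i).

For (ii), let $b=\Lambda^{-1}\int u\,d\lambda(u)$, and choose $z\in\Omega$ farthest from $b$. Put $R=\|z-b\|$ and $e=(z-b)/R$. The inequality $\|u-b\|\le R$ is equivalent to
\begin{equation}\label{eq:far}
\|z-u\|^2\le2R\,\langle z-u,e\rangle .
\end{equation}
Thus $(Te)(u)^2\ge\langle z-u,e\rangle/(2R)$, and integration gives $\|Te\|^2\ge\Lambda/2$.

We claim that $\dim(V\cap e^\perp)\ge m$. Since $P$ is injective near $z$, invariance of domain gives $\dim V\ge m$, and the claim is clear if $\dim V>m$. If $\dim V=m$, then $P$ is a homeomorphism from a neighborhood of $z$ onto an open subset of $V$. For a unit vector $v\in V$ we can then find $y_j\to z$ such that $P(y_j-z)$ is a positive multiple of $v$. By $(*)$, $f_{y_jz}\to v$, and \eqref{eq:far} gives $\langle v,e\rangle\le0$. The same holds for $-v$, so $V\perp e$. This proves the claim.

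Evaluating $T$ on $e$ and on $m$ orthonormal vectors of $V\cap e^\perp$ gives $\Lambda=\|T\|\HS^2\ge m+\Lambda/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fix}}

For the chosen Riemannian metric, $\Delta$ is the Casimir operator of $G$. Every bounded invariant operator therefore preserves each eigenspace of $\Delta$, and commutes with $\Pi$ and $Q$. If $\{e_j\}$ is an orthonormal basis of a $G$-invariant subspace of an eigenspace, then $\sum e_j^2$ and $\sum|\nabla e_j|^2$ are constant, by transitivity. Diagonalizing a self-adjoint invariant operator $K$ gives the following facts.
\begin{itemize}
\item If $K$ is of trace class, its kernel is continuous, is bounded by the trace norm $\|K\|_{\tr}$, and equals $\tr K$ on the diagonal.
\item If also $K\ge0$, then $K(x,y)=\langle F_K(x),F_K(y)\rangle$ for a map $F_K:M\to\ell_2$ whose squared Lipschitz constant is at most $\tr(\Delta K)$.
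\item If $K=\Op(k)$ with $k$ Lipschitz, then $\|K\|\HS=\|k\|_2$ and $\tr(\Delta K^2)=\|\nabla k\|_2^2$, with the gradient taken in one variable.
\end{itemize}
We also use $\|\Op(k)\|\op\le\|k\|_1$ for symmetric invariant $k$. Below, $C$ denotes absolute constants, and $\eta_0$ is taken small enough for each step.

Put $\delta=\eta^{1/3}\le1/2$ and $L=\tr(\Delta\Pi)$, and let
\[
\mathcal C=\{B\text{ invariant}:\ 0\le B\le Q,\ \ \|B-\Pi\|_{\tr}\le\delta N,\ \ \tr(\Delta B)\le2L\}.
\]
This set is convex and contains $\Pi$. It is compact in trace norm, because it is closed and the part of $B$ on which $\Delta>\nu$ has trace at most $2L/\nu$. For $B\in\mathcal C$, define $\tau$, $\psi$ and $d$ by \eqref{eq:ansatz}. Then $|\tau-N|\le\delta N$, and $d(x,y)=\|F_B(x)-F_B(y)\|/\sqrt{2\tau}$ is a Lipschitz pseudometric.

\emph{Step 1: moments.} Since $\|B-\Pi\|\op\le1$, the kernel $k$ of $B-\Pi$ satisfies $\|k\|_2^2\le\delta N$ and $\|k\|_\infty\le\delta N$. Hence $\|k\|_4^4\le\eta N^3=\|N\psi_0\|_4^4$. Using also $B^2\le B$, we obtain
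\begin{equation}\label{eq:mom}
\|\psi\|_4^4\le C\eta/N,\qquad \|\psi\|_2^2\le1/\tau,\qquad \|\sqrt\tau\,\psi-\sqrt N\psi_0\|_2\le C\sqrt\delta .
\end{equation}

\emph{Step 2: the nonlinear term.} Let $a=1-d$ and $J=\tau Q\,\Op(a^2)$. The binomial series gives
\[
a^2=2a-\psi=\sum_{j\ge2}c_j\psi^j,\qquad c_j\ge0,\quad c_2=\tfrac14,\quad \sum_{j\ge2}c_j=1 .
\]
So $J\ge0$ by the Schur product theorem. Also $a^2\le\psi^2$ and $|a^2-\psi^2/4|\le|\psi|^3$. By \eqref{eq:mom},
\begin{equation}\label{eq:J}
\|J\|\HS^2\le\tau^2\|\psi\|_4^4\le C\eta N,
\end{equation}
and
\[
\bigl\|\tau a^2-\tfrac14N\psi_0^2\bigr\|_1\le\tau\|\psi\|_2\|\psi\|_4^2+\tfrac14\|\tau\psi^2-N\psi_0^2\|_1\le C\sqrt\delta .
\]
Therefore $\|J\|\op\le\theta_0/4+C\sqrt\delta\le1/4$.

\emph{Step 3: a gradient bound.} We have $\tr(\Delta J^2)=4\tau^2\int a^2|\nabla d|^2\,d\sigma$. Split the integral according to the size of $\psi$.

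Where $|\psi|\le\eta^{1/4}\le1/2$, we have $a^2\le\sqrt\eta$ and $|\nabla d|=|\nabla\psi|/(2d)\le|\nabla\psi|$. Since $\|\nabla\psi\|_2^2=\tr(\Delta B^2)/\tau^2\le2L/\tau^2$, this region contributes at most $8\sqrt\eta L$.

Elsewhere $a^2\le\psi^4/\sqrt\eta$, and $|\nabla d|^2\le\tr(\Delta B)/(2\tau)\le L/\tau$ almost everywhere. By \eqref{eq:mom}, this region contributes at most $C\sqrt\eta L$. Hence
\begin{equation}\label{eq:grad}
\tr(\Delta J^2)\le C\sqrt\eta\,L .
\end{equation}

\emph{Step 4: a self-map of $\mathcal C$.} For $0\le s\le1/4$, the equation $b=(b+s)^2$ has the roots
\[
\phi_\pm(s)=\bigl(\tfrac12\pm\sqrt{\tfrac14-s}\bigr)^2 .
\]
Their product is $s^2$ and their sum is $1-2s$. It follows that
\[
\tfrac14\le\phi_+(s)\le1,\qquad 0\le\phi_-(s)\le4s^2,\qquad 1-\phi_+(s)\le3s .
\]
Define
\[
B'=\Pi\,\phi_+(J)+(I-\Pi)\,\phi_-(J).
\]
This operator is invariant and vanishes on constants, so $\Pi/4\le B'\le Q$. By \eqref{eq:J} and \eqref{eq:grad},
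\begin{align*}
\|B'-\Pi\|_{\tr}&\le3\sqrt N\|J\|\HS+4\|J\|\HS^2\le C\sqrt\eta\,N\le\delta N,\\
\tr B'&\le N+4\|J\|\HS^2\le(1+C\eta)N,\\
\tr\{\Delta(I-\Pi)B'\}&\le4\,\tr(\Delta J^2)\le C\sqrt\eta\,L\le L .
\end{align*}
Thus $B'\in\mathcal C$.

The map $B\mapsto B'$ is continuous. Indeed, trace-norm convergence of $B$ gives uniform convergence of $\psi$ and $a$. This gives convergence of $J$, and hence of $B'$, on each eigenspace of $\Delta$. The tails are uniformly small on $\mathcal C$. By Schauder's theorem there is a fixed point $B=B'$, and it satisfies the stated bounds.

\emph{Step 5: the fixed point is a solution.} Since $J$ commutes with $\Pi$, the definition of $B'$ gives $B=(B+J)^2$. With $D=\Op(d)$,
\[
B+J=\tau Q\,\Op(\psi+a^2)=2\tau Q\,\Op(a)=-2\tau QD .
\]
So the continuous kernel $(d*d)(x,y)=\int d(x,u)d(u,y)\,d\sigma(u)$ of $D^2$ differs from $B(x,y)/(4\tau^2)$ by a constant. Therefore
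\[
\int\{d(u,x)-d(u,y)\}^2\,d\sigma(u)=\frac{2\tau-2B(x,y)}{4\tau^2}=\frac{d^2(x,y)}{2\tau},
\]
as required. \qed

\subsection{Remaining Proofs for Section \ref{sec:con}}

We use two results on a closed Riemannian manifold of dimension $m\ge2$. For $R\ge1$, let $\Pi_R$ be the spectral projection of $\sqrt\Delta$ for the interval $[R,R+1)$.
\begin{enumerate}
\item[(F1)] $\|\Pi_Rf\|_4\le CR^{\kappa}\|f\|_2$, where $\kappa=\max\{(m-1)/8,(m-2)/4\}$ \citep{sogge88}.
\item[(F2)] If $t_0>0$ is small enough and $\chi$ is a Schwartz function whose Fourier transform is supported in $(t_0/2,t_0)$, then the kernel of $\chi(\sqrt\Delta-R)$ is uniformly bounded by $CR^{(m-1)/2}$ \citep[Lemma 5.1.3]{sogge93}.
\end{enumerate}
Here and in the next proof, constants may depend on the manifold and on $\chi$, but not on $R$.

\begin{proof}[Proof of Theorem \ref{thm:homog}]
\emph{(i) implies (ii).} As in \citet{mw05}, we use compactness of the set of secants to find an injective finite-dimensional projection. By \eqref{eq:width} and Sudakov's minoration, the set of unit vectors $f_{xy}$ is totally bounded in $L_2(\Lambda\sigma)$. By the Peter--Weyl theorem there is a finite-dimensional invariant subspace $V$ whose projection $P$ satisfies $\|Pf_{xy}\|\ge1/2$ for all $x\ne y$. Then $P\Phi:\Omega\to V$ is injective and equivariant. An element of $G$ acting trivially on $V$ therefore acts trivially on $\Omega$. So the action factors through a closed subgroup of the orthogonal group of $V$.

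\emph{(ii) implies (i).} We are in the setting of Section \ref{sec:fix}. If the dimension $m$ is one, use Proposition \ref{prop:first}(i). Let $m\ge2$.

Eigenfunctions span a dense subspace of $C^1(M)$, so some finite sum of nonconstant eigenspaces embeds $M$ smoothly. Let $\Pi_*$ be the projection onto this sum. By Weyl's law, $N_R=\tr\,\Pi_R\ge cR^{m-1}$ for infinitely many integers $R$. Let $R\to\infty$ through these integers, and take $\Pi=\Pi_*+\Pi_R$. Then $N=N_R+O(1)$, and $\Pi_*$ has a fixed bounded kernel.

\emph{The parameter $\eta$.} Applying (F1) to $f=\Pi_R(x,\cdot)$ gives $\|\Pi_R(x,\cdot)\|_4^4\le CR^{4\kappa}N_R^2$. So $\eta\le CR^{4\kappa}/N\to0$, because $4\kappa<m-1$.

\emph{The parameter $\theta$.} In (F2), take $t_0\le1$, $\chi(0)=1$ and $\hat\chi\ge0$. Then $\operatorname{Re}\chi\ge\cos1>1/2$ on $[0,1]$, and
\[
N_R/2\le\bigl|\tr\{\Pi_R\,\chi(\sqrt\Delta-R)\}\bigr|\le CR^{(m-1)/2}\|\Pi_R(x,\cdot)\|_1 .
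\]
Fix $o\in M$ and put $Z=\sqrt N|\psi_0(o,\cdot)|$. Then $\int Z^2d\sigma=1$, and the last display gives $\int Z\,d\sigma\ge c_0>0$ for all large $R$. By the Paley--Zygmund inequality, the set $A=\{Z\ge c_0/2\}$ has measure at least $c_0^2/4$.

Suppose that $\theta>0$. Then $\theta$ is the largest eigenvalue of the positive finite-rank operator $Q\,\Op(N\psi_0^2)$. Let $h$ be the kernel of the projection onto the corresponding eigenspace, divided by the dimension of that eigenspace. Then $\rho=\sqrt{1-h}$ is a continuous invariant pseudometric, and
\[
\int\rho^2(o,y)\,d\sigma(y)=1,\qquad \int Z^2(y)\rho^2(o,y)\,d\sigma(y)=1-\theta .
\]
Take any $s>0$ with $s^2\ge32(1-\theta)/c_0^4$. Markov's inequality on $A$ shows that the closed $\rho$-ball of radius $s$ about $o$ has measure at least $c_0^2/8$. By invariance, so does every $\rho$-ball of that radius.

Since $M$ is connected, $\rho(o,\cdot)$ takes every value in $[0,1]$. Points at $\rho$-distances $0,3s,6s,\dots$ from $o$ are centers of at least $1/(3s)$ disjoint balls of radius $s$. Hence $s\ge c_0^2/24$. It follows that $1-\theta\ge c_0^8/(32\cdot24^2)$, uniformly in large $R$.

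Proposition \ref{prop:fix} now applies for large $R$ and gives a Lipschitz pseudometric with $\dl=d$. Since $B\ge\Pi_*/4$, we have $2\tau d^2(x,y)\ge\|F_{\Pi_*}(x)-F_{\Pi_*}(y)\|^2/4$. The map $F_{\Pi_*}$ is a smooth embedding of a compact manifold, so $d$ is bounded below by a positive multiple of the Riemannian distance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
The lower bound on $\Lambda_m$ is Theorem \ref{thm:sharp}(ii). Theorem \ref{thm:homog} covers any finite set of dimensions, so we may assume that $m$ is large.

Let $\Pi$ project onto the linear functions. Then $N=m+1$, $\psi_0(x,y)=\langle x,y\rangle$ and $\tr(\Delta\Pi)=mN$. The fourth moment of a coordinate is $3/\{(m+1)(m+3)\}$, so $\eta=3/(m+3)$. The operator $Q\,\Op(N\psi_0^2)$ has trace $m$, and it is a multiple of the projection onto the $m(m+3)/2$ harmonics of degree two. So $\theta=2/(m+3)\le1/2$. Proposition \ref{prop:fix} gives a solution $d_m$ with
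\[
\Lambda_m=2\tau\le2(1+C\eta)N\le2m+C'.
\]

Write $B=b\Pi+B^\perp$, where $B^\perp=(I-\Pi)B$ and $b\ge1/4$. Each space of spherical harmonics pulls back the Euclidean metric to a multiple of the round metric. The squared Lipschitz constant of $F_{B^\perp}$ is therefore at most $\tr(\Delta B^\perp)/m\le C\sqrt\eta N$. The geodesic distance is at most $\pi/2$ times the chordal distance, so
\[
bN\|x-y\|^2\le2\tau d_m^2(x,y)\le(b+C''\sqrt\eta)N\|x-y\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:char}]
One inequality follows by composing with the embedding in Theorem \ref{thm:dim}. For the other, let $A\subset\R^k$ be bounded. As $s\to0$, the map $x\mapsto(sx,\sqrt{1-s^2\|x\|^2},0,\dots,0)$ embeds $A$ in the chordal sphere $\mathbb S^m$ with distortion tending to one, uniformly in $m\ge k$. Let $m\to\infty$ and apply Theorem \ref{thm:sphere}.
\end{proof}

\subsection{Proofs for Sections \ref{sec:approx} and \ref{sec:mc}}

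\begin{proof}[Proof of Theorem \ref{thm:unstable}]
(i) Let $k_1=2$ and $k_n=k_1+\dots+k_{n-1}$ for $n\ge2$, and put $N_n=2^{k_n}$. Let $\Omega=\prod_{n\ge1}\mathbb F_2^{k_n}$, let $\sigma$ be the uniform product measure, and let $\lambda=2\sigma$. For $n\ge2$, the prefix $x_{<n}$ and the digit $x_n$ both lie in $\mathbb F_2^{k_n}$. Let $h_n(u,x)\in\{0,1\}$ be the inner product $(u_{<n}+x_{<n})\cdot x_n$ modulo $2$. Put
\[
r_1=1,\qquad r_{n+1}=\frac{\eps\,r_n}{64N_{n+1}^3},\qquad w_n=\sqrt{1-4/N_n^2}.
\]
Let $\rho(u,x)=r_n$ if $u$ and $x$ first differ in digit $n$, and let $\rho(x,x)=0$. Define
\[
d(u,x)=\rho(u,x)+\sum_{n\ge2}w_nr_n\{h_n(u,x)+h_n(x,u)\}.
\]

\emph{Basic estimates.} Let $x$ and $y$ first differ in digit $n$. The terms of the sum with index greater than $n$ always total at most $4r_{n+1}$. The other terms vanish at $(x,y)$, so
\begin{equation}\label{eq:dxy}
r_n\le d(x,y)\le r_n+4r_{n+1}.
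\end{equation}
In $d(u,x)-d(u,y)$, the terms with index less than $n$ cancel. For $n\geq2$, $h_n(x,u)=h_n(y,u)$ as well. Hence $|d(u,x)-d(u,y)|$ is within $5r_{n+1}$ of $r_nq(u)$, where
\[
q(u)=\begin{cases}
1&\text{if }u_{\le n}\in\{x_{\le n},y_{\le n}\},\\
w_n&\text{if }n\ge2\text{ and }(u_{<n}+x_{<n})\cdot(x_n+y_n)=1,\\
0&\text{otherwise.}
\end{cases}
\]
The first two cases are disjoint. For $n=1$ the first has probability $1/2$. For $n\ge2$ they have probabilities $2/N_n^2$ and $1/2$. In both situations $\int q^2d\lambda=1$. So $|\dl(x,y)-r_n|\le8r_{n+1}$, and \eqref{eq:dxy} gives $|\dl/d-1|\le12r_{n+1}/r_n\le\eps$.

\emph{Triangle inequality.} Consider three distinct points. If every pair first differs in the same digit $n$, all three distances lie in $[r_n,2r_n]$. Otherwise, label the points so that $x$ and $y$ first differ in digit $n$ and $u_{<n}\ne x_{<n}$. Since $1-w_n\ge2/N_n^2$,
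\[
|d(u,x)-d(u,y)|\le w_nr_n+5r_{n+1}\le r_n\le d(x,y)\le r_{n-1}\le d(u,x).
\]
Thus $d$ is a metric. By \eqref{eq:dxy} it induces the product topology, so $\Omega$ is compact. Also $\Omega$ contains $N_n$ points with mutual distances in $[r_n,2r_n]$, and $N_n\to\infty$. So it is not doubling. The assertions about embeddings follow, the second by Theorem \ref{thm:dim}.

\emph{Strong negative type.} Let $\nu\ne0$ be a finite signed measure of total mass zero, and put $s_n^2=\sum_a(\nu\{x:x_{\le n}=a\})^2$. Since $\rho(u,x)=r_1-\sum_{n\ge1}(r_n-r_{n+1})1\{u_{\le n}=x_{\le n}\}$,
\[
\iint\rho\,d\nu\,d\nu\le-\tfrac12\sum_{n\ge1}r_ns_n^2 .
\]
The function $h_n$ is a $0$--$1$ matrix of size $N_n\times N_n^2$, indexed by $(u_{<n},x_{\le n})$. So the term with index $n$ in the definition of $d$ contributes at most
\[
2r_nN_n^{3/2}s_{n-1}s_n\le\tfrac18\bigl(r_{n-1}s_{n-1}^2+r_ns_n^2\bigr).
\]
Summing over $n$ gives $\iint d\,d\nu\,d\nu\le-\frac14\sum r_ns_n^2<0$.

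(ii) Choose $\delta>0$ with $\Lambda(1+\delta)^2<2$. Suppose that $x_1,\dots,x_n$ have mutual distances in $[s,(1+\delta)s]$. For each $u$, the numbers $d(u,x_i)$ lie in an interval of length $(1+\delta)s$, so their variance is at most $(1+\delta)^2s^2/4$. Therefore
\[
n(n-1)s^2\le\sum_{i,j}\dl^2(x_i,x_j)\le\Lambda n^2(1+\delta)^2s^2/2,
\]
which bounds $n$ in terms of $\Lambda$.

Now take an $r/2$-separated subset of a ball of radius $r$. Its distances lie in $[r/2,2r]$, which is covered by a bounded number of intervals of the form $[s,(1+\delta)s]$. Color each pair by an interval containing its distance. By Ramsey's theorem, the size of the subset is bounded in terms of $\Lambda$. A maximal such subset gives the required cover.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mc}]
Let $Y=\sup_{x\ne y}|\int f_{xy}^2\,d(\lambda_n-\lambda)|$. The function $s\mapsto s^2$ is $2$-Lipschitz on $[-1,1]$. Symmetrization and the contraction inequality \citep[Theorem 4.12]{lt}, followed by Lemma \ref{lem:secant} with independent random signs $\xi_i$, give
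\[
\E Y\le\frac{8\Lambda}{n}\,\E\sup_{x\ne y}\Bigl|\sum_i\xi_if_{xy}(U_i)\Bigr|\le\frac{8\sqrt{8\pi}\,\Lambda}{\sqrt n}\le\frac{41\Lambda}{\sqrt n}.
\]
Changing one $U_i$ changes $Y$ by at most $\Lambda/n$. The bounded differences inequality now gives the first assertion. Under the additional hypotheses, $Y<1$ on the same event, and $(1-Y)\,d^2\le d_{\lambda_n}^2\le\Lambda d^2$.
\end{proof}

\end{document}
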